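# Mixed Social Optima and Nash Equilibrium in LQG Mean-field Systems: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the linear-quadratic-Gaussian (LQG) game of Feng, Huang and Qiu, in which a major agent plays against a team of $N$ minor agents. We give a short proof that the mean-field strategies form an open-loop $\varepsilon$-equilibrium. We assume bounded coefficients, nonnegative state weights and uniformly positive control weights. The strategies may come from any square-integrable solution of the consistency condition (CC) system, in which we correct the printed feedback formula for the minor agents. The major agent is handled by an orthogonal projection and the team by an exact identity for the social cost. A single Gronwall estimate serves both. The proof needs no convergence hypothesis on adjoint processes, allows centralized deviations, and gives $\varepsilon=O(1/N)$ in place of $O(1/\sqrt N)$.

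## I. Introduction

Mean-field methods produce decentralized strategies for a large population from a limiting problem and a CC system. One must then verify that these strategies are nearly optimal for finite $N$. For cooperative agents, several verification schemes are in use. In [1]–[4] the agents are perturbed one at a time. In [5]–[7] the social cost is expanded around the trajectory realized by the mean-field strategies, and the cross term is estimated. Carmona and Delarue [8, Sec. 6] compare an $N$-agent control with independent copies of the limiting state, using copies of the limiting adjoint process as multipliers. Huang and Yang [9] rescale the $N$-agent Riccati equation and obtain a loss of $O(1/N)$ per agent in a model without a major agent.

This paper concerns the mixed problem of Feng, Huang and Qiu [1], where the team also plays a nonzero-sum game against a major agent. Their main theorem [1, Theorem 4] states that the mean-field strategies are asymptotically $\varepsilon$-optimal, and its proof gives $\varepsilon=O(1/\sqrt N)$. That proof uses nine lemmas and fifteen remainder terms per agent. It also assumes a law of large numbers, (H4), for $N$ dependent backward equations.

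We proceed as follows. Firstly, we bound the distance from the state of an arbitrary control to the limiting state. Secondly, we project onto the common noise, which turns the major agent's problem into its limiting problem. Thirdly, we expand the social cost around the limiting trajectory and compute the linear term exactly.

The expansion point in the third step is taken from [8], where there is no major agent or common noise. The closest LQG computations that we know are in [6] and [7]. In particular, [7] also expresses the cross term through averages of limiting adjoint processes. Splitting a quadratic cost into a mean and a fluctuation is standard in mean-field control [10]. Our contribution is to arrange these ideas so that most of the usual estimates become unnecessary:

- One estimate, valid for every control, replaces the separate estimates of realized and perturbed trajectories in [1] and [5]–[7]. No a priori bound on the competing control is needed.
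- Deviations of the major agent need no estimate, because the limiting value is an exact lower bound for every $N$.
- The linear term of the social cost reduces to two inner products. Each contains a centered average of conditionally independent processes, so (H4) is not needed.
- The quadratic term absorbs both inner products. This gives the rate $1/N$ without an $N$-agent Riccati equation.

Two points about the statement should be noted. Firstly, the strategies are defined through a solution of the CC system, and our theorem applies to any solution. In [1], a condition (H3) and a smallness condition serve to produce one. The Appendix reproves that existence result, so no result of [1] is assumed. Secondly, the minor agents' strategy is defined and used in [1] as the minimizer of an auxiliary problem, but the formula printed for it contains errors. We use the true minimizer. Section V shows that the conclusion can fail for the printed formula.

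Section II states the problem. Sections III and IV recall the auxiliary problems and the CC system, and Section V gives two special cases. Section VI contains the proof of asymptotic optimality.

## II. Problem formulation

Fix $T>0$ and independent scalar Brownian motions $W_0,\dots,W_N$. Let $\mathcal F_t$, $\mathcal F_t^{W_0}$ and $\mathcal F^i_t$ be the augmented filtrations of $(W_0,\dots,W_N)$, of $W_0$, and of $(W_0,W_i)$. Write $|\cdot|$ for the Euclidean norm and $L^2$ for the square-integrable $\mathcal F_t$-progressive processes, with

$$
\langle\psi,\chi\rangle=\mathbb E\int_0^T\psi^\top\chi\,dt,\qquad \|\psi\|^2=\langle\psi,\psi\rangle,\qquad \|\psi\|_M^2=\langle M\psi,\psi\rangle .
$$

For a family $\psi=(\psi_0,\dots,\psi_N)$ put

$$
\psi^{(N)}=\frac1N\sum_{i=1}^N\psi_i,\qquad [\psi]^2=\|\psi_0\|^2+\frac1N\sum_{i=1}^N\|\psi_i\|^2 .
$$

The major agent and the minor agents $i=1,\dots,N$ have $\mathbb R^n$-valued states

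$$
dx_0=(A_0x_0+B_0u_0+F_0x^{(N)})dt+(C_0x_0+D_0u_0+\widetilde F_0x^{(N)})dW_0,\tag{1}
$$

$$
dx_i=(Ax_i+Bu_i+Fx^{(N)})dt+(Cx_i+Du_i+\widetilde Fx^{(N)}+\widetilde Gx_0)dW_i,\tag{2}
$$

with deterministic initial values $x_0(0)=\xi_0$ and $x_i(0)=\xi$. The costs are

$$
\begin{aligned}
\mathcal J_0(u)&=\tfrac12\|x_0-H_0x^{(N)}\|_{Q_0}^2+\tfrac12\|u_0\|_{R_0}^2,\\
\mathcal J_i(u)&=\tfrac12\|x_i-Hx_0-\hat Hx^{(N)}\|_Q^2+\tfrac12\|u_i\|_R^2,\qquad
\mathcal J^{(N)}_{soc}=\sum_{i=1}^N\mathcal J_i .
\end{aligned}\tag{3}
$$

The centralized set $\mathcal U_c$ consists of all $u=(u_0,u_{-0})=(u_0,u_1,\dots,u_N)$ with $\mathbb R^m$-valued components in $L^2$. The decentralized sets $\mathcal U_0$ and $\mathcal U_i$ consist of the controls in $L^2$ that are progressive for $\mathcal F^{W_0}_t$ and $\mathcal F_t^i$, respectively. Put $\mathcal U_{-0}=\mathcal U_1\times\dots\times\mathcal U_N$.

The following assumptions of [1] are in force throughout.

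- **(H1)** The coefficients of (1) and (2) are bounded deterministic measurable functions of time.
- **(H2)** So are $Q_0,H_0,R_0,Q,H,\hat H,R$, and these matrices are symmetric.
- **(SA)** $Q_0,Q\ge0$, and $R_0,R\ge rI$ for some $r>0$.

**Problem 1.** Find $\bar u\in\mathcal U_0\times\mathcal U_{-0}$ such that $\bar u_0$ minimizes $\mathcal J_0(\cdot,\bar u_{-0})$ over $\mathcal U_0$ and $\bar u_{-0}$ minimizes $\mathcal J^{(N)}_{soc}(\bar u_0,\cdot)$ over $\mathcal U_{-0}$.

As in [1], when one side deviates, the other side keeps its control process.

Let $\mathbb E^0\psi(t)=\mathbb E[\psi(t)\mid\mathcal F_t^{W_0}]$. This is the orthogonal projection of $L^2$ onto the $W_0$-adapted processes, and it commutes with deterministic matrices. We use the standard rules

$$
\mathbb E^0\!\int_0^\cdot\!\psi\,ds=\int_0^\cdot\!\mathbb E^0\psi\,ds,\qquad
\mathbb E^0\!\int_0^\cdot\!\psi\,dW_0=\int_0^\cdot\!\mathbb E^0\psi\,dW_0,\qquad
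\mathbb E^0\!\int_0^\cdot\!\psi\,dW_i=0\tag{4}
$$

for $\psi\in L^2$ and $i\ge1$. The first holds because $\mathbb E^0\psi(s)=\mathbb E[\psi(s)\mid\mathcal F_T^{W_0}]$, by independence of increments. The other two follow from Itô's isometry on testing against $c+\int_0^th\,dW_0$, with $c$ constant and $h$ adapted to $W_0$.

## III. Auxiliary optimal control problems

Let $\hat x,z_0,S\in L^2$ be $W_0$-adapted. They will be determined in Section IV. The auxiliary problems of [1] are the following.

**Problem 2.** Minimize $J_0(w)=\frac12\|z_0^w-H_0\hat x\|_{Q_0}^2+\frac12\|w\|_{R_0}^2$ over $w\in\mathcal U_0$, where

$$
dz_0^w=(A_0z_0^w+B_0w+F_0\hat x)dt+(C_0z_0^w+D_0w+\widetilde F_0\hat x)dW_0,\qquad z_0^w(0)=\xi_0.\tag{5}
$$

**Problem 3.** Minimize $J_1(w)=\frac12\|z_1^w\|_Q^2-\langle S,z_1^w\rangle+\frac12\|w\|_R^2$ over $w\in\mathcal U_1$, where $\sigma=\widetilde F\hat x+\widetilde Gz_0$ and

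$$
dz_1^w=(Az_1^w+Bw+F\hat x)dt+(Cz_1^w+Dw+\sigma)dW_1,\qquad z_1^w(0)=\xi.\tag{6}
$$

We record the classical feedback form of the minimizers in order to compare them with the formulas of [1]. Under (H1), (H2) and (SA), the Riccati equation

$$
\begin{gathered}
\dot P+PA+A^\top P+C^\top PC+Q=\Lambda_1^\top\mathcal R\Lambda_1,\qquad P(T)=0,\\
\mathcal R=R+D^\top PD,\qquad \Lambda_1=-\mathcal R^{-1}(B^\top P+D^\top PC),
\end{gathered}\tag{7}
$$

has a unique continuous symmetric solution with $\mathcal R$ uniformly positive definite [11]. Define $P_0,\mathcal R_0,\Theta_1$ in the same way from $A_0,B_0,C_0,D_0,Q_0,R_0$. With $\varphi(T)=\phi(T)=0$, let

$$
\begin{aligned}
d\varphi&=-\big[(A+B\Lambda_1)^\top\varphi+(C+D\Lambda_1)^\top P\sigma+PF\hat x-S\big]dt+\eta\,dW_0,\\
\Lambda_2&=-\mathcal R^{-1}(B^\top\varphi+D^\top P\sigma),
\end{aligned}\tag{8}
$$

$$
\begin{aligned}
d\phi&=-\big[(A_0+B_0\Theta_1)^\top\phi+(C_0+D_0\Theta_1)^\top(\zeta+P_0\widetilde F_0\hat x)+(P_0F_0-Q_0H_0)\hat x\big]dt+\zeta\,dW_0,\\
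\Theta_2&=-\mathcal R_0^{-1}\big(B_0^\top\phi+D_0^\top(\zeta+P_0\widetilde F_0\hat x)\big).
\end{aligned}\tag{9}
$$

**Proposition 1.** Under (H1), (H2) and (SA), Problems 2 and 3 have unique minimizers. They are given by the feedbacks $w=\Theta_1z_0^w+\Theta_2$ and $w=\Lambda_1z_1^w+\Lambda_2$, respectively.

*Proof.* Write $z=z_1^w$. By (7) and (8), the drift of $\frac12z^\top Pz+\varphi^\top z$ plus the running cost of Problem 3 equals

$$
\tfrac12(w-\Lambda_1z)^\top\mathcal R(w-\Lambda_1z)-(w-\Lambda_1z)^\top\mathcal R\Lambda_2+\varphi^\top F\hat x+\tfrac12\sigma^\top P\sigma .
$$

Hence, with a constant independent of $w$,

$$
J_1(w)=\tfrac12\|w-\Lambda_1z_1^w-\Lambda_2\|_{\mathcal R}^2+\text{const}.\tag{10}
$$

For Problem 2, take $Q_0H_0\hat x$ in place of $S$. The covariation of $\phi$ and $z_0^w$ adds $\zeta^\top(C_0z_0^w+D_0w+\widetilde F_0\hat x)$ to the drift. The $\zeta$-terms in (9) account for it, and the same square results. ∎

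**Remark 1.** Formula (9) agrees with [1], but (8) differs from [1, Proposition 2] in two ways. There, the term $(C+D\Lambda_1)^\top P\sigma$ has the opposite sign. Also, $\eta$ appears in the drift and in $\Lambda_2$, although $\varphi$ and $z_1^w$ have zero covariation. These errors pass into the CC system printed in [1], where $D^\top P\widetilde G$ also appears once as $D^\top\widetilde G$. The proof of [1, Theorem 3] invokes optimality for Problem 3, so the minimizer is the intended strategy.

## IV. Consistency condition

A *solution of the CC system* is a collection of $\mathcal F^1_t$-progressive processes in $L^2$ with the following three properties. Here $z_0,v_0,y_0,\beta_0,\bar y,\bar\beta$ are required to be $W_0$-adapted.

Firstly, $(z_0,v_0)$ and $(z_1,v_1)$ are the optimal state-control pairs of Problems 2 and 3.

Secondly, with $e_1=z_1-Hz_0-\hat H\hat x$ and zero terminal values,

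$$
\begin{aligned}
dy_0&=-(A_0^\top y_0+C_0^\top\beta_0+\mu)dt+\beta_0\,dW_0,\\
dy&=-(A^\top y+C^\top q_1+Qe_1)dt+\beta\,dW_0+q_1\,dW_1,\\
d\bar y&=-(A^\top\bar y+\lambda)dt+\bar\beta\,dW_0 .
\end{aligned}\tag{11}
$$

Thirdly, with $p_1=y+\bar y$,

$$
\begin{gathered}
\hat x=\mathbb E^0z_1,\qquad \lambda=\mathbb E^0a_1,\qquad \mu=\mathbb E^0b_1,\qquad S=Q(Hz_0+\hat H\hat x)-\lambda,\\
a_1=F^\top p_1+\widetilde F^\top q_1-\hat HQe_1+F_0^\top y_0+\widetilde F_0^\top\beta_0,\qquad
b_1=\widetilde G^\top q_1-HQe_1 .
\end{gathered}\tag{12}
$$

Substituting Proposition 1 gives the system of [1, Proposition 3], corrected as in Remark 1. The unknowns $(z,\check y_0,\check\beta_0,\check y_1,\check\beta_1^1,\check y_2)$ there are $(z_1,y_0,\beta_0,y,q_1,\bar y)$ here.

Fix a solution. It does not depend on $N$. Each of its components $\psi_1$ is a nonanticipative functional of $(W_0,W_1)$, and we write $\psi_i$ for the same functional of $(W_0,W_i)$. This defines $z_i,v_i,e_i,p_i,q_i,a_i,b_i$, which satisfy the same relations with $W_i$ in place of $W_1$. The *mean-field strategies* are

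$$
v_0=\Theta_1z_0+\Theta_2\in\mathcal U_0,\qquad v_i=\Lambda_1z_i+\Lambda_2\in\mathcal U_i .
$$

Given $W_0$, the copies $\psi_1,\dots,\psi_N$ are independent and have the common mean $\mathbb E^0\psi_1$. Therefore

$$
\mathbb E^0\psi^{(N)}=\mathbb E^0\psi_1,\qquad
\|\psi^{(N)}-\mathbb E^0\psi_1\|^2=\frac1N\|\psi_1-\mathbb E^0\psi_1\|^2\le\frac{\|\psi_1\|^2}{N}.\tag{13}
$$

## V. Special cases

In both cases $n=m=1$, and all data not mentioned are zero. Neither case is used in Section VI.

The first case shows that the correction in Remark 1 is needed. Let $A_0,A$ be any constants, and let $B,C,\widetilde G,Q,R,R_0,\xi_0$ be positive constants. Then $x_0=\xi_0e^{A_0t}$ and $S=0$, and each minor agent faces exactly Problem 3. Equation (8) becomes

$$
\dot\varphi=-(A+B\Lambda_1)\varphi-CP\widetilde Gx_0,\qquad\varphi(T)=0 .
$$

Since $Q>0$, we have $P\not\equiv0$, and so $\Lambda_2=-B\varphi/R\not\equiv0$. The opposite sign produces $-\Lambda_2$ in place of $\Lambda_2$. By (10), every minor agent then loses $2\|\Lambda_2\|_R^2>0$, for every $N$.

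The second case shows that the rate $1/N$ for $v$ cannot be improved against centralized deviations. Let $B=\widetilde G=Q=R=R_0=\hat H=\xi_0=1$. Then

$$
dx_i=u_i\,dt+dW_i,\qquad \mathcal J_i=\tfrac12\|x_i-x^{(N)}\|^2+\tfrac12\|u_i\|^2 .
$$

The CC system has a solution with $\hat x=S=0$ and $v_i=-\tanh(T-t)z_i$. Replacing each $v_i$ by $v_i-v^{(N)}$ leaves $x_i-x^{(N)}$ unchanged. It therefore lowers $\frac1N\mathcal J^{(N)}_{soc}$ by $\frac12\|v^{(N)}\|^2=\|v_1\|^2/(2N)$.

## VI. Asymptotic $\varepsilon$-optimality

**Definition 1** ([1]). A profile $\tilde u\in\mathcal U_0\times\mathcal U_{-0}$ is *asymptotically $\varepsilon$-optimal* if there is $\varepsilon=\varepsilon(N)\to0$ such that

$$
\mathcal J_0(\tilde u)\le\mathcal J_0(u_0,\tilde u_{-0})+\varepsilon,\qquad
\frac1N\mathcal J^{(N)}_{soc}(\tilde u)\le\frac1N\mathcal J^{(N)}_{soc}(\tilde u_0,u_{-0})+\varepsilon\tag{14}
$$

for all $u\in\mathcal U_0\times\mathcal U_{-0}$.

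Throughout this section, (H1), (H2) and (SA) hold and a solution of the CC system is fixed. The letter $K$ denotes constants that depend on the data and on this solution, but not on $N$ or on any control.

For $u\in\mathcal U_c$ with state $x$, put

$$
\delta u_i=u_i-v_i,\qquad \delta x_i=x_i-z_i\quad(0\le i\le N),\qquad \Delta=x^{(N)}-\hat x .
$$

Every $\delta x_i$ starts at zero, and

$$
\begin{aligned}
d\delta x_0&=(A_0\delta x_0+B_0\delta u_0+F_0\Delta)dt+(C_0\delta x_0+D_0\delta u_0+\widetilde F_0\Delta)dW_0,\\
d\delta x_i&=(A\delta x_i+B\delta u_i+F\Delta)dt+(C\delta x_i+D\delta u_i+\widetilde F\Delta+\widetilde G\delta x_0)dW_i .
\end{aligned}\tag{15}
$$

Moreover, by (13),

$$
\Delta=\delta x^{(N)}+(z^{(N)}-\hat x),\qquad \mathbb E^0\Delta=\mathbb E^0\delta x^{(N)} .\tag{16}
$$

**Lemma 1.** For every $u\in\mathcal U_c$,

$$
[\delta x]^2+\|\Delta\|^2\le K\Big([\delta u]^2+\frac1N\Big).
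$$

*Proof.* Let $g(t)=\mathbb E|\delta x_0(t)|^2+\frac1N\sum_{i=1}^N\mathbb E|\delta x_i(t)|^2$. By (16) and convexity,

$$
\mathbb E|\Delta(t)|^2\le2g(t)+2\mathbb E|z^{(N)}(t)-\hat x(t)|^2 .
$$

Apply the Cauchy–Schwarz inequality and Itô's isometry to each equation in (15), and average over the minor agents. This gives

$$
g(t)\le K\int_0^tg(s)\,ds+K[\delta u]^2+K\|z^{(N)}-\hat x\|^2 .
$$

The last term is at most $K/N$ by (13). Gronwall's inequality finishes the proof. ∎

### A. Major agent

The major agent acts on the minor agents only through their $dW_i$-terms, and $\mathbb E^0$ annihilates these terms. This gives an exact comparison with Problem 2.

**Theorem 1.** Let $u\in\mathcal U_c$ satisfy $\mathbb E^0\delta u^{(N)}=0$. Then $\mathcal J_0(u)\ge J_0(v_0)$. If also $\mathbb E^0\delta u_0=0$, then

$$
\mathcal J_0(u)\le J_0(v_0)+K\Big([\delta u]^2+\frac1N\Big).
$$

*Proof.* Average the minor agents' equations in (15) and apply $\mathbb E^0$. By (4) and (16),

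$$
d\,\mathbb E^0\Delta=(A+F)\mathbb E^0\Delta\,dt,\qquad \mathbb E^0\Delta(0)=0 .
$$

Hence $\mathbb E^0x^{(N)}=\hat x$. Put $w=\mathbb E^0u_0\in\mathcal U_0$. Applying $\mathbb E^0$ to (1) now gives (5), so $\mathbb E^0x_0=z_0^w$. By Pythagoras' theorem,

$$
\mathcal J_0(u)=J_0(w)+\tfrac12\|x_0-z_0^w-H_0\Delta\|_{Q_0}^2+\tfrac12\|u_0-w\|_{R_0}^2 .\tag{17}
$$

This is at least $J_0(v_0)$. If $w=v_0$, the last two terms equal $\frac12\|\delta x_0-H_0\Delta\|^2_{Q_0}+\frac12\|\delta u_0\|_{R_0}^2$, and Lemma 1 bounds them. ∎

### B. Minor agents

#### 1) Representation of social cost

Put $V=\frac12\|e_1\|_Q^2+\frac12\|v_1\|_R^2$ and $\delta e_i=\delta x_i-H\delta x_0-\hat H\Delta$.

**Lemma 2.** If $u\in\mathcal U_c$ and $\mathbb E^0\delta u_0=0$, then

$$
\frac1N\mathcal J^{(N)}_{soc}(u)=V+\frac1{2N}\sum_{i=1}^N\big(\|\delta e_i\|_Q^2+\|\delta u_i\|_R^2\big)
+\langle a^{(N)}-\lambda,\Delta\rangle+\langle b^{(N)}-\mu,\delta x_0\rangle .\tag{18}
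$$

*Proof.* Add the last two equations of (11). The copy $p_i$ then has drift $-(A^\top p_i+C^\top q_i+Qe_i+\lambda)$, its $dW_i$-coefficient is $q_i$, and $p_i(T)=0$. Suppose that

$$
dh=(Ah+f)dt+(Ch+g)dW_i,\qquad h(0)=0,\qquad f,g\in L^2 .
$$

Itô's formula for $p_i^\top h$ gives

$$
\langle Qe_i+\lambda,h\rangle=\langle p_i,f\rangle+\langle q_i,g\rangle .\tag{19}
$$

The stochastic integrals have mean zero because $\sup_t|p_i|$ and $\sup_t|h|$ are square integrable.

By (12), $Qz_1-S=Qe_1+\lambda$. Taking $(f,g)=(Bw,Dw)$ in (19) shows that the derivative of $J_1$ at $v_1$ in a direction $w\in\mathcal U_1$ is $\langle Rv_1+B^\top p_1+D^\top q_1,w\rangle$. This vanishes for all such $w$, and the first factor belongs to $\mathcal U_1$. Passing to copies, we get

$$
Rv_i+B^\top p_i+D^\top q_i=0 .\tag{20}
$$

Now take $h=\delta x_i$ in (19) and use (20):

$$
\langle Qe_i+\lambda,\delta x_i\rangle+\langle Rv_i,\delta u_i\rangle
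=\langle F^\top p_i+\widetilde F^\top q_i,\Delta\rangle+\langle\widetilde G^\top q_i,\delta x_0\rangle .
$$

In the same way, Itô's formula for $y_0^\top\delta x_0$ gives

$$
\langle\mu,\delta x_0\rangle=\langle F_0^\top y_0+\widetilde F_0^\top\beta_0,\Delta\rangle+\langle B_0^\top y_0+D_0^\top\beta_0,\delta u_0\rangle .
$$

The last term is zero, since $y_0,\beta_0$ are $W_0$-adapted and $\mathbb E^0\delta u_0=0$. Add the two identities and subtract $\langle Qe_i,H\delta x_0+\hat H\Delta\rangle$ from both sides. By the definitions of $a_i$ and $b_i$,

$$
\langle Qe_i,\delta e_i\rangle+\langle Rv_i,\delta u_i\rangle
=\langle a_i,\Delta\rangle-\langle\lambda,\delta x_i\rangle+\langle b_i-\mu,\delta x_0\rangle .
$$

The left side is the cross term of $\mathcal J_i(u)=\frac12\|e_i+\delta e_i\|_Q^2+\frac12\|v_i+\delta u_i\|_R^2$. Average over $i$. Since $\lambda$ is $W_0$-adapted, (16) gives $\langle\lambda,\delta x^{(N)}\rangle=\langle\lambda,\Delta\rangle$, and (18) follows. ∎

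#### 2) Asymptotic optimality

**Theorem 2.** If $u\in\mathcal U_c$ and $\mathbb E^0\delta u_0=0$, then

$$
-K\Big(\|\delta u_0\|^2+\frac1N\Big)\le\frac1N\mathcal J^{(N)}_{soc}(u)-V\le K\Big([\delta u]^2+\frac1N\Big).
$$

*Proof.* By (12) and (13), $\|a^{(N)}-\lambda\|+\|b^{(N)}-\mu\|\le K/\sqrt N$. By Lemma 1 and Young's inequality, the sum of the two inner products in (18) has absolute value at most

$$
\frac K{\sqrt N}\Big([\delta u]+\frac1{\sqrt N}\Big)\le\frac r4[\delta u]^2+\frac KN .
$$

The quadratic term in (18) is at least $\frac r2([\delta u]^2-\|\delta u_0\|^2)$ by (SA). It is at most $K([\delta u]^2+1/N)$ by Lemma 1. Both bounds follow. ∎

Theorems 1 and 2 yield the main result. In [1], the feedbacks are applied to the limiting states in Section V and to the realized states in the statement of Theorem 4. We cover both forms.

**Theorem 3.** Assume (H1), (H2) and (SA), and fix any solution of the CC system of Section IV. Let $\tilde u$ be either

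- **(a)** the profile $v$ of mean-field strategies, or
- **(b)** the control processes generated in (1) and (2) by the feedbacks $\tilde u_0=\Theta_1x_0+\Theta_2$ and $\tilde u_i=\Lambda_1x_i+\Lambda_2$.

Then (14) holds with $\varepsilon=K/N$ for every $N\ge1$ and every $u\in\mathcal U_c$. In particular, the mean-field strategies are asymptotically $\varepsilon$-optimal.

*Proof.* We first check that

$$
\mathbb E^0(\tilde u_i-v_i)=0\quad(0\le i\le N),\qquad [\tilde u-v]^2\le K/N .\tag{21}
$$

This is trivial in case (a). In case (b), $\delta u_0=\Theta_1\delta x_0$ and $\delta u_i=\Lambda_1\delta x_i$, with $\Theta_1$ and $\Lambda_1$ bounded and deterministic. Absorb these terms into the coefficients of (15). The proof of Lemma 1 then gives $[\delta x]^2\le K/N$. By (4) and (16), $(\mathbb E^0\delta x_0,\dots,\mathbb E^0\delta x_N)$ solves a homogeneous linear equation with zero initial value, so it vanishes. This proves (21).

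Let $u\in\mathcal U_c$. By (21), the upper bound of Theorem 1 applies to $\tilde u$ and its lower bound applies to $(u_0,\tilde u_{-0})$. Thus

$$
\mathcal J_0(\tilde u)-\frac KN\le J_0(v_0)\le\mathcal J_0(u_0,\tilde u_{-0}).
$$

Likewise, Theorem 2 applies to $\tilde u$ and to $(\tilde u_0,u_{-0})$, and gives

$$
\frac1N\mathcal J^{(N)}_{soc}(\tilde u)-\frac KN\le V\le\frac1N\mathcal J^{(N)}_{soc}(\tilde u_0,u_{-0})+\frac KN .
$$

These are the two inequalities in (14). ∎

## VII. Appendix

We reprove the solvability criterion of [1, Proposition 4]. The argument is the discounting method of Pardoux and Tang [12], as used in [13] and [1]. It is not new, and Section VI does not depend on it.

Substitute Proposition 1 into the CC system, and omit $\mathbb E^0$ in front of the $W_0$-adapted unknowns. With $X=(z_0,z_1)$, $Y=(y_0,y,\bar y,\phi,\varphi)$ and $W=(W_0,W_1)$, the system takes the form

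$$
\begin{aligned}
dX&=\mathsf b(t,X,\mathbb E^0X,Y,Z)dt+\mathsf s(t,X,\mathbb E^0X,Y,Z)dW,&X(0)&=(\xi_0,\xi),\\
dY&=-\mathsf f(t,X,\mathbb E^0X,Y,\mathbb E^0Y,Z,\mathbb E^0Z)dt+Z\,dW,&Y(T)&=0,
\end{aligned}\tag{22}
$$

where $\mathsf b,\mathsf s,\mathsf f$ are linear with bounded deterministic coefficients.

Conversely, take an $\mathcal F^1_t$-progressive $L^2$ solution of (22). The equations for $\phi,z_0,y_0,\bar y,\varphi$, taken in this order, have $W_0$-adapted inputs. By uniqueness for linear equations, their solutions are $W_0$-adapted and have no $dW_1$-term. Thus we obtain a solution of the CC system.

Let bars denote the conditional-mean arguments. Choose $\rho_1,\rho_2\in\mathbb R$ and $k_j\ge0$ such that

$$
\begin{aligned}
X^\top\mathsf b&\le\rho_1|X|^2+|X|\big(k_1|\bar X|+k_2|Y|+k_3|Z|\big),\\
Y^\top\mathsf f&\le\rho_2|Y|^2+|Y|\big(k_4|X|+k_5|\bar X|+k_6|\bar Y|+k_7|Z|+k_8|\bar Z|\big),\\
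|\mathsf s|^2&\le k_9^2|X|^2+k_{10}^2|\bar X|^2+k_{11}^2|Y|^2+k_{12}^2|Z|^2 .
\end{aligned}
$$

These are the constants of [1, (A1)]. In the matrix notation of [1], $\rho_2$ must be computed from $-\mathbb B_2$; the minus sign is missing there. The dissipativity condition is

- **(H3)** $2\rho_1+2\rho_2<-2k_1-2k_6-2k_7^2-2k_8^2-k_9^2-k_{10}^2$.

**Proposition 2.** Under (H1)–(H3) and (SA), there is $\delta>0$, depending only on the constants in (H3), such that (22) has a unique $L^2$ solution whenever $k_2,k_3,k_4,k_5,k_{11},k_{12}<\delta$.

*Proof.* By (H3), we can choose $\kappa>0$ and $\rho\in\mathbb R$ with

$$
2\rho_1+2k_1+k_9^2+k_{10}^2+2\kappa\le\rho\le-2\rho_2-2k_6-2k_7^2-2k_8^2-3\kappa .
$$

Put $\|\psi\|_*^2=\mathbb E\int_0^Te^{-\rho t}|\psi|^2dt$ and $\theta=(k_7+k_8)^2/(2k_7^2+2k_8^2+\kappa)<1$.

Given $(Y,Z)$, solve the forward equation for $X$. Then solve the backward equation with this $X$, and call its solution $(Y',Z')$. Both equations are uniquely solvable by the usual Picard iteration, since conditional expectation is a contraction in mean square.

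Now let the same letters denote the differences arising from two inputs. Apply Itô's formula to $e^{-\rho t}|X|^2$ and $e^{-\rho t}|Y'|^2$. Young's inequality and $\|\mathbb E^0\psi\|_*\le\|\psi\|_*$ give

$$
\kappa\|X\|_*^2\le\Big(\frac{k_2^2+k_3^2}{\kappa}+k_{11}^2+k_{12}^2\Big)\big(\|Y\|_*^2+\|Z\|_*^2\big),
$$

$$
\kappa\|Y'\|_*^2+(1-\theta)\|Z'\|_*^2\le\frac{(k_4+k_5)^2}{\kappa}\|X\|_*^2 .
$$

For small $\delta$, the map $(Y,Z)\mapsto(Y',Z')$ is therefore a contraction. ∎

## References

[1] X. Feng, J. Huang, and Z. Qiu, "Mixed social optima and Nash equilibrium in linear-quadratic-Gaussian mean-field system," *IEEE Trans. Automat. Contr.*, vol. 67, pp. 6858–6865, 2022. Numbering and formulas quoted here refer to the arXiv version, arXiv:1911.01886.

[2] Z. Qiu, J. Huang, and T. Xie, "Linear quadratic Gaussian mean-field controls of social optima," arXiv:2005.06792.

[3] X. Feng, Y. Hu, and J. Huang, "A unified approach to linear-quadratic-Gaussian mean-field team: Homogeneity, heterogeneity and quasi-exchangeability," *Ann. Appl. Probab.*, vol. 33, no. 4, pp. 2786–2823, 2023.

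[4] X. Feng and Z. Meng, "Linear quadratic mean-field teams with sub-diffusions," arXiv:2612.26523.

[5] M. Huang, P. E. Caines, and R. P. Malhamé, "Social optima in mean field LQG control: Centralized and decentralized strategies," *IEEE Trans. Automat. Contr.*, vol. 57, no. 7, pp. 1736–1751, 2012.

[6] M. Huang and S. L. Nguyen, "Linear-quadratic mean field social optimization with a major player," arXiv:1904.03346.

[7] B.-C. Wang, H. Zhang, and J.-F. Zhang, "Leader-follower mean field LQG games with multiplicative noise," arXiv:2512.03535.

[8] R. Carmona and F. Delarue, "Forward-backward stochastic differential equations and controlled McKean–Vlasov dynamics," *Ann. Probab.*, vol. 43, no. 5, pp. 2647–2700, 2015.

[9] M. Huang and X. Yang, "Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control," arXiv:2012.15468.

[10] J. Yong, "Linear-quadratic optimal control problems for mean-field stochastic differential equations," *SIAM J. Control Optim.*, vol. 51, no. 4, pp. 2809–2838, 2013.

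[11] J. Sun, X. Li, and J. Yong, "Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems," *SIAM J. Control Optim.*, vol. 54, no. 5, pp. 2274–2308, 2016.

[12] E. Pardoux and S. Tang, "Forward-backward stochastic differential equations and quasilinear parabolic PDEs," *Probab. Theory Related Fields*, vol. 114, pp. 123–150, 1999.

[13] Y. Hu, J. Huang, and T. Nie, "Linear-quadratic-Gaussian mixed mean-field games with heterogeneous input constraints," *SIAM J. Control Optim.*, vol. 56, no. 4, pp. 2835–2877, 2018.
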